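# Sharp rates in the number of components for channel estimation with Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional mean channel estimator of a Gaussian mixture model (GMM) can approach the optimal estimator as the number $K$ of components grows. We determine how fast this can happen for a large array and the 3GPP spatial channel model with $L$ propagation clusters. For narrow clusters, the best GMM has a normalized mean square error (MSE) of order $K^{-1/L}$. For uniform spatial frequencies, we find the exact constant and attain it with covering designs. With several clusters, Bayes' rule itself limits the rate: raising the responsibilities to a small power achieves $K^{-2/(L+1)}$ at the same complexity, and no choice of convex weights improves this order. For a fixed angle spread, the gap between the best GMM and the optimal estimator is of order $K^{-2/(2L-1)}$. The lower bounds hold however the GMM is trained.

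***Index Terms***: channel estimation, Gaussian mixture models, spatial channel model, Stein's identity, covering designs

## 1. INTRODUCTION

A base station that knows the distribution of its channels minimizes the MSE by computing a conditional mean. Koller, Fesl, Turan, and Utschick [1] replace the unknown distribution with a $K$-component GMM. Their estimator is a weighted sum of $K$ linear minimum mean square error (LMMSE) estimates, so its cost is linear in $K$. Along suitable GMMs, it converges pointwise to the optimal estimator [1, 2]. In the experiments of [1], with 128 antennas and 128 components, it nearly reaches a genie-aided bound for one propagation cluster, but not for three.

We ask what $K$ components can achieve at best on this channel model, and how the answer depends on the number of clusters. The difficulty is that the weights vary with the observation, so the estimator has a continuum of filters at its disposal. We show that Bayes' rule cannot exploit this freedom: a GMM-based estimator is never substantially better than its best single component. The question then becomes one of covering or quantization. Other weights can exploit the freedom, and they reach a better exponent.

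The dependence on $K$ is examined numerically in [1, 2, 3]. A mixture on a grid of channel parameters is introduced in [4], which also proposes to learn the softmax weights freely. Bounds in terms of $K$ for Gaussian location mixtures appear in [5, 6]. Stein's identity and exponential weights are used in [7, 8, 9] to bound the risk of combined estimators from above, and we use the same calculation in the opposite direction. We also borrow volume and Hölder arguments from quantization theory [10], an affinity argument from [11], and known covering designs [12, 13]. We are not aware of earlier matching bounds in $K$ for this channel model.

## 2. SIGNAL MODEL AND ESTIMATORS

A uniform linear array with $N$ antennas observes $y=h+n$, where $n\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$ is independent of the channel and $\sigma>0$ is fixed. An angle $\theta$ has spatial frequency $u=\frac12\sin\theta$ and steering vector $a(u)=(\mathrm e^{\mathrm j2\pi iu})_{i=0}^{N-1}$. A cluster centered at $\theta$ has covariance
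$$R_u=\mathrm E[a(u')a(u')^{\mathrm H}],\qquad u'=\tfrac12\sin(\theta+b\xi),$$
where $\xi$ has the Laplace density $\frac12\mathrm e^{-|\xi|}$. The parameter $b\ge0$ sets the angle spread, and $b=0$ gives specular paths.

The angles $\theta_1,\dots,\theta_L\in(-\frac\pi2,\frac\pi2)$ are i.i.d. We assume that their spatial frequencies $u_\ell$ have a bounded density $f$ on a compact interval $U\subset(-\frac12,\frac12)$ of length $s$. The random gains $\gamma_\ell>0$ sum to one and are independent of the angles. Given all angles and gains, collected in $\delta$, the channel is
$$h=\sum_{\ell=1}^L\sqrt{\gamma_\ell}\,h_\ell,\qquad h_\ell\sim\mathcal N_{\mathbb C}(0,R_{u_\ell})\ \text{ independently}.$$
Thus $h\mid\delta\sim\mathcal N_{\mathbb C}(0,C_\delta)$ with $C_\delta=\sum_\ell\gamma_\ell R_{u_\ell}$, as in [1, Sec. 4.1.1].

A GMM with mixing coefficients $p(k)$, means $\mu_k$, and covariances $C_k\succeq0$ gives the estimator
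$$\hat h=\sum_{k=1}^Kp(k\mid y)\,\hat h_k,\qquad \hat h_k=W_ky+v_k. \tag{1}$$
Here, $W_k=C_k(C_k+\sigma^2I)^{-1}$, $A_k=I-W_k$, and $v_k=A_k\mu_k$. The *responsibilities* are $p(k\mid y)\propto p(k)\,\mathcal N_{\mathbb C}(y;\mu_k,C_k+\sigma^2I)$, abbreviated $p_k$.

Let $\mathcal E_K$ be the infimum of the normalized MSE $\mathrm E\|\hat h-h\|^2/N$ over all $K$-component GMMs. Components may repeat, so $\mathcal E_K$ is nonincreasing. Let $\mathcal E_{\rm opt}$ be the normalized MSE of $\mathrm E[h\mid y]$, and $\mathcal E_{\rm gen}$ that of the genie estimate $W_\delta y$ with $W_\delta=C_\delta(C_\delta+\sigma^2I)^{-1}$. Then $\mathcal E_{\rm gen}\le\mathcal E_{\rm opt}\le\mathcal E_K$.

The width of a cluster as seen by the array is
$$\Delta=b+1/N.$$
Constants hidden in $\lesssim$ and $\gtrsim$ may depend on $L$, $\sigma$, the law of $\delta$, and auxiliary parameters fixed in a statement or proof. They never depend on $N$, $K$, or the estimator.

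## 3. ESTIMATION ERROR WITH $K$ COMPONENTS

We first treat narrow clusters, with Bayes' weights and then with arbitrary weights, and afterwards a fixed angle spread. The proofs follow in Sections 3.2 to 3.5.

### 3.1. Main Results

Define the effective sector width $s_L=\big(\int f^{L/(L+1)}\big)^{L+1}\in(0,s]$.

**Theorem 1.** *Let $K\to\infty$, and let $N$ and $b$ vary such that $\Delta K^{1/L}\log K\to0$. Then*
$$(s_L-o(1))\,\sigma^2K^{-1/L}\le\mathcal E_K\le(s+o(1))\,\sigma^2K^{-1/L},$$
*whereas $\mathcal E_{\rm opt}=o(K^{-1/L})$. In particular, if $f$ is uniform on $U$, then*
$$\mathcal E_K=(1+o(1))\,s\,\sigma^2K^{-1/L}.$$

For uniform $f$, each doubling of $K$ thus gains about $3/L$ dB. For any $f$, staying within a constant factor of $\mathcal E_{\rm opt}$ as $\Delta\to0$ requires $K\gtrsim(\Delta\log\frac1\Delta)^{-L}$. Each component of the mixtures that attain the upper bound passes many narrow bands, far more than the $L$ bands that any one channel occupies.

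Now replace $p(k\mid y)$ in (1) with arbitrary weights $\omega_k(y)\ge0$ that sum to one. Let $\mathcal E'_K$ be the infimum of the normalized MSE over these weights and all $\mu_k$ and $C_k$.

**Theorem 2.** *For every $K$,*
$$K^{-2/(L+1)}\lesssim\liminf_{\Delta\to0}\mathcal E'_K\le\limsup_{\Delta\to0}\mathcal E'_K\lesssim K^{-2/(L+1)}.$$
*The upper bound is attained by a zero-mean GMM with circulant covariances and the tempered responsibilities*
$$\omega_k(y)\propto p(k\mid y)^\beta,\qquad\beta=1/(N\Delta^{1/3}). \tag{2}$$

Theorem 1 includes the case where $\Delta\to0$ first and $K\to\infty$ afterwards. For $L\ge2$, the tempered estimator therefore beats every estimator of the form (1) by an unbounded factor. It averages many filters that all pass the $L$ clusters but let through different parts of the noise.

For a fixed spread, sufficiently many components resolve the shape of the clusters, and the gains matter as well.

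**Theorem 3.** *Fix $b>0$ and let $d=2L-1$. If $L\ge2$, assume that $(\gamma_1,\dots,\gamma_{L-1})$ has a density. There is a constant $c_0$ such that, for all $K\ge2$ and $N\ge c_0K^{2/d}\log K$,*
$$K^{-2/d}\lesssim\mathcal E_K-\mathcal E_{\rm opt}\le\mathcal E_K-\mathcal E_{\rm gen}\lesssim K^{-2/d}.$$

### 3.2. Auxiliary Results

We use a few standard facts. Let $z\sim\mathcal N_{\mathbb C}(0,I)$, let $G$ be Hermitian with spectral norm $\|G\|\le\frac12$, and let $g$ be a vector. Then
$$\log\mathrm E\exp\big(z^{\mathrm H}Gz-\operatorname{tr}G+2\operatorname{Re}g^{\mathrm H}z\big)\le\|G\|_F^2+2\|g\|^2, \tag{3}$$
because the left side equals $-\log\det(I-G)-\operatorname{tr}G+g^{\mathrm H}(I-G)^{-1}g$. Jensen's inequality and the entropy bound $\log K$ give
$$\mathrm E\,\mathrm e^{X_k}\le1\ \text{ for all }k\le K\quad\Longrightarrow\quad\mathrm E\max_kX_k\le\log K, \tag{4}$$
$$p_k\propto\mathrm e^{-x_k}\quad\Longrightarrow\quad\sum_kp_kx_k\le\min_kx_k+\log K. \tag{5}$$
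For $x\sim\mathcal N_{\mathbb C}(0,S)$, any vector $v$, and $t>0$,
$$\mathrm P(\|x-v\|^2\le t)\le3t/\operatorname{tr}S,\qquad\mathrm E\|x\|^4\le2(\operatorname{tr}S)^2. \tag{6}$$
The first bound follows from $\mathrm E\exp(-\|x-v\|^2/t)\le1/\det(I+S/t)$.

Put $r_k=\operatorname{tr}W_k^2$. Given $h$, the MSE of the single estimate $\hat h_k$ is
$$D_k(h)=\|A_kh-v_k\|^2+\sigma^2r_k.$$

**Lemma 1.** *For every GMM and every $\eta\in(0,1]$, the estimator (1) satisfies*
$$\mathrm E\big[\|\hat h-h\|^2\mid h\big]\ge(1-\eta)\min_kD_k(h)-\frac{9\sigma^2\log K}{\eta}, \tag{7}$$
$$\mathrm E\big[\|\hat h-W_\delta y\|^2\mid\delta\big]\ge(1-\eta)\sigma^2\min_k\|W_k-W_\delta\|_F^2-\frac{9\sigma^2\log K}{\eta}. \tag{8}$$

*Proof.* In both cases, $y=y_0+Q^{1/2}z$ with $Q\succeq\sigma^2I$, and we compare $\hat h$ with $\hat h_0=y-\sigma^2Q^{-1}(y-y_0)$. For (7), $(y_0,Q)=(h,\sigma^2I)$. For (8), $(y_0,Q)=(0,C_\delta+\sigma^2I)$.

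Write $e_k=\hat h_k-\hat h_0=B_kz+c_k$ and $e=\sum_kp_ke_k$. Choose matrices $0\preceq T_k\preceq I$ with $\|T_kB_k\|\le\sigma$. Set $\phi_k=T_k^2e_k$ and $F_k=\sigma^2T_kQ^{-1/2}$, so that $\|F_k\|\le\sigma$.

Bayes' rule gives the Wirtinger derivative $\partial p_k/\partial y=p_k(e_k-e)^{\mathrm H}/\sigma^2$. Apply Stein's identity $\mathrm E\sum_i\partial\psi_i/\partial y_i=\mathrm E[(y-y_0)^{\mathrm H}Q^{-1}\psi]$ to $\psi=p_k\phi_k$, which grows polynomially along with its derivatives. This yields
$$\mathrm E[p_k(e_k-e)^{\mathrm H}\phi_k]=\mathrm E[p_kZ_k],\qquad Z_k=(F_kz)^{\mathrm H}T_ke_k-\operatorname{tr}(F_k^{\mathrm H}T_kB_k).$$
Since $\|e\|^2\ge2\operatorname{Re}e^{\mathrm H}\phi_k-\|\phi_k\|^2$ and $\|\phi_k\|\le\|T_ke_k\|$, we obtain
$$\mathrm E\|e\|^2\ge\mathrm E\sum_kp_kX_k\ge\mathrm E\min_kX_k,\qquad X_k=\|T_ke_k\|^2-2\operatorname{Re}Z_k.$$

The mean of $X_k$ is $m_k=\|T_kB_k\|_F^2+\|T_kc_k\|^2$. Dropping the index $k$, we have $X-m=z^{\mathrm H}Gz-\operatorname{tr}G+2\operatorname{Re}g^{\mathrm H}z$ with
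$$G=(TB)^{\mathrm H}TB-F^{\mathrm H}TB-(TB)^{\mathrm H}F,\qquad g=(TB-F)^{\mathrm H}Tc.$$
Hence $\|G\|\le3\sigma^2$ and $\|G\|_F^2+2\|g\|^2\le9\sigma^2m$. With $t=\eta/(9\sigma^2)$, (3) shows that $\mathrm E\exp(t[(1-\eta)m_k-X_k])\le1$. By (4),
$$\mathrm E\|e\|^2\ge(1-\eta)\min_km_k-9\sigma^2\eta^{-1}\log K.$$

For (7), $B_k=\sigma W_k$, so we take $T_k=I$ and get $m_k=D_k(h)$. For (8), let $T_k$ clip the singular values of $B_k=(W_k-W_\delta)Q^{1/2}$ at $\sigma$. Because $B_kB_k^{\mathrm H}\succeq\sigma^2(W_k-W_\delta)^2$ and $\|W_k-W_\delta\|\le1$, we get $m_k\ge\sigma^2\|W_k-W_\delta\|_F^2$. ∎

**Lemma 2.** *For small $\Delta$, every deterministic $0\preceq B\preceq I$, and $\ell\ne\ell'$,*
$$\int_U\operatorname{tr}(BR_u)\,du\le(1+O(\sqrt b))\operatorname{tr}B+O(bN), \tag{9}$$
$$\mathrm E[h_\ell^{\mathrm H}Bh_\ell]\lesssim\operatorname{tr}B+bN,\qquad\mathrm E|h_\ell^{\mathrm H}Bh_{\ell'}|^2\lesssim\Delta N^2. \tag{10}$$
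*Moreover, for every $\varepsilon>0$ there is $c>0$ such that, for small $\Delta$, the event*
$$\mathcal G=\{\gamma_\ell\ge c,\ \ cN\le\|h_\ell\|^2\le N/c,\ \ |h_\ell^{\mathrm H}h|\ge cN\ \text{ for all }\ell\}$$
*has probability at least $1-\varepsilon$.*

*Proof.* The event $|b\xi|>\sqrt b$ has probability $O(b)$ and contributes $O(bN)$ to (9). Otherwise, the map $u\mapsto u'$ is injective on $U$ with derivative $1+O(\sqrt b)$. Now (9) follows from $\int_{-1/2}^{1/2}a(u)a(u)^{\mathrm H}du=I$.

Boundedness of $f$ gives the first part of (10). For the second, condition on $h_{\ell'}$ and apply the first part to the projector onto $Bh_{\ell'}$. The last claim follows from (6), Markov's inequality, and $h_\ell^{\mathrm H}h=\sqrt{\gamma_\ell}\|h_\ell\|^2+o_P(N)$. ∎

### 3.3. Proof of Theorem 1

Let $\rho=K^{-1/L}$. By assumption, $\Delta\log K=o(\rho)$, and in particular $\log K=o(\rho N)$.

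#### 3.3.1. Lower bound

By (7), it suffices to show that $\mathrm E\min_kD_k(h)\ge(s_L-o(1))\sigma^2\rho N$ uniformly over GMMs. Fix $T>0$ and $\varepsilon>0$, and define the events
$$\mathcal F_k=\mathcal G\cap\{D_k(h)\le T\sigma^2\rho N\}.$$
We consider only indices with $r_k\le T\rho N$, since $\mathcal F_k$ is otherwise empty. Define the *passband*
$$S_k=\{u\in U:\operatorname{tr}(A_k^2R_u)\le\sqrt\rho\,N\}.$$
On $S_k$, the triangle inequality gives $\operatorname{tr}(W_k^2R_u)\ge(1-\rho^{1/4})^2N$. Hence (9) implies, uniformly in $k$,
$$|S_k|\le r_k/N+o(\rho). \tag{11}$$

We show that a component with small error has all $L$ clusters in its passband, with few exceptions. Let $B_k$ be $W_k^2$ plus the projector onto the span of $v_k$. On $\mathcal F_k$, we have $\|A_kh-v_k\|=o(\sqrt N)$ and $\|h\|+\|v_k\|\lesssim\sqrt N$. Multiplying $h=W_kh+v_k+(A_kh-v_k)$ by $h_\ell^{\mathrm H}$ gives
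$$N\lesssim|h_\ell^{\mathrm H}h|\lesssim\sqrt N\,(h_\ell^{\mathrm H}B_kh_\ell)^{1/2}+o(N).$$
So $h_\ell^{\mathrm H}B_kh_\ell\gtrsim N$ for every $\ell$. Conditional independence and the fourth moment bound in (6) yield
$$\mathrm P(\mathcal F_k\mid\delta)\lesssim\prod_{\ell=1}^L\big(\operatorname{tr}(B_kR_{u_\ell})/N\big)^2.$$

Suppose in addition that $\mathbf u=(u_1,\dots,u_L)\notin S_k^L$. If the gains are compatible with $\mathcal G$, then $\operatorname{tr}(A_k^2C_\delta)\gtrsim\sqrt\rho\,N$. The first bound in (6) therefore gives $\mathrm P(\mathcal F_k\mid\delta)\lesssim\sqrt\rho$. Take the geometric mean of the two bounds, average over the independent angles, and use (10):
$$\mathrm P(\mathcal F_k,\ \mathbf u\notin S_k^L)\lesssim\rho^{1/4}(r_k/N+\Delta)^L\lesssim\rho^{1/4}/K. \tag{12}$$

Let $X(\mathbf u)$ be the minimum of $T$ and of all $|S_k|/\rho$ with $\mathbf u\in S_k^L$. By (11) and a union bound in (12),
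$$\min_kD_k(h)\ge\sigma^2\rho N\,(X(\mathbf u)-o(1))$$
outside an event of probability $\varepsilon+o(1)$. Passbands of measure zero do not affect integrals, so
$$\int_{U^L}X^{-L}\le T^{-L}+\sum_{k:\,|S_k|>0}|S_k|^L\Big(\frac{\rho}{|S_k|}\Big)^L\le T^{-L}+1.$$
Hölder's inequality now gives
$$s_L^{L/(L+1)}=\int_{U^L}\prod_\ell f(u_\ell)^{L/(L+1)}\,d\mathbf u\le(\mathrm EX)^{L/(L+1)}(1+T^{-L})^{1/(L+1)}.$$
Since $X\le T$, we conclude that
$$\frac{\mathrm E\min_kD_k(h)}{\sigma^2\rho N}\ge s_L(1+T^{-L})^{-1/L}-T\varepsilon-o(1).$$
Let $\varepsilon\to0$ and then $T\to\infty$.

#### 3.3.2. Upper bound

Fix an integer $m\ge L$ and $\eta\in(0,1)$. A *covering design* is a family of $m$-subsets of $\{1,\dots,V\}$, called blocks, such that every $L$-subset lies in a block. Rödl's theorem [12] states that, for fixed $m$ and $L$, the least number of blocks is $(1+o(1))\binom VL/\binom mL$ as $V\to\infty$. Hence there are coverings with $K$ blocks and
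$$m/V=(\alpha_m+o(1))\rho,\qquad\alpha_m=m\,[m(m-1)\cdots(m-L+1)]^{-1/L}.$$
Divide $U$ into $V$ equal bins, so that each block is a union of $m$ bins.

*Subspaces.* Let $M=(1+\eta)N$, $\nu=\lceil\log K\rceil$, and $w=\eta N/(2\nu)$. Let $\chi$ be the indicator of $[-\eta N/4,N+\eta N/4]$ convolved $\nu$ times with the uniform density on $[-w/2,w/2]$. Then $\chi=1$ on $[0,N]$, its support has length $M$, and its Fourier transform satisfies $|\hat\chi(x)|\le M(\pi w|x|)^{-\nu}$. The Fourier series of $\chi(t)\mathrm e^{\mathrm j2\pi ut}$ with period $M$ gives
$$a(u)=\sum_{i\in\mathbb Z}M^{-1}\hat\chi(i/M-u)\,a(i/M).$$
The coefficients with $|i/M-u|>1/w$ have absolute sum at most $2\pi^{-\nu}(1+M/w)\lesssim1/K$.

For block $k$, take the span of all $a(i/M)$ with $i/M$ within distance $1/w+b\log K=o(\rho)$ of the block. Enlarge these spaces to a common dimension
$$r=(1+\eta+o(1))\,s\,\alpha_m\,\rho N,$$
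and let $\Pi_k$ be the orthogonal projectors onto them, with $\Pi_k^\perp=I-\Pi_k$. For every $\delta$, some block $k^*$ contains all $u_\ell$. Since $\mathrm P(|\xi|>2\log K)=K^{-2}$,
$$\mathrm E\|\Pi_{k^*}^\perp h\|^2\lesssim N/K^2=o(r). \tag{13}$$

*The mixture.* Choose $p(k)=1/K$, $\mu_k=0$, and $C_k=(N/r)\Pi_k$. Then $W_k=\kappa\Pi_k$ with $1-\kappa=O(\rho)$, and $p_k\propto\exp(-\kappa\|\Pi_k^\perp y\|^2/\sigma^2)$. Define
$$Y_1=\max_k\|\Pi_kn\|^2,\qquad Y_2=\max_k\big(-2\operatorname{Re}n^{\mathrm H}\Pi_k^\perp h-\tfrac12\|\Pi_k^\perp h\|^2\big).$$
Because $\log K=o(r)$, (3) and (4) give $\mathrm EY_1\le\sigma^2(r+2\sqrt{r\log K})$ and $\mathrm EY_2=O(\log K)$. For every $k$,
$$\tfrac12\|\Pi_k^\perp h\|^2\le\|\Pi_k^\perp y\|^2-\|n\|^2+Y_1+Y_2.$$
Average with the weights $p_k$, compare with $k^*$ by means of (5), and use (13):
$$\tfrac12\,\mathrm E\sum_kp_k\|\Pi_k^\perp h\|^2\le\mathrm E\|\Pi_{k^*}^\perp h\|^2-\sigma^2r+\mathrm EY_1+O(\log K)=o(r).$$
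By convexity, $\|\hat h/\kappa-h\|^2\le\sum_kp_k\|\Pi_k^\perp h\|^2+Y_1$. Also, $(1-\kappa)^2N=o(r)$. Thus $\mathrm E\|\hat h-h\|^2\le(1+o(1))\sigma^2r$, and (7) gives the reverse inequality. The normalized MSE of this mixture is therefore
$$(1+\eta+o(1))\,\alpha_m\,s\,\sigma^2K^{-1/L}. \tag{14}$$

Letting $\eta\to0$ and $m\to\infty$ proves the upper bound. Finally, $\mathcal E_{\rm opt}\le\mathcal E_{TK}$ for every fixed integer $T$, so $\mathcal E_{\rm opt}=o(\rho)$. ∎

### 3.4. Proof of Theorem 2

Here, $K$ is fixed and $\Delta\to0$. The $O$ and $o$ terms may depend on $K$.

#### 3.4.1. Upper bound

Let $q$ be the largest prime with $V=1+q+\dots+q^{L+1}\le K$. If there is none, $K$ is bounded and $\hat h=0$ suffices. Otherwise, $q\gtrsim K^{1/(L+1)}$ by Bertrand's postulate.

The projective space of dimension $L+1$ over $\mathbb F_q$ has $V$ points and $V$ hyperplanes; see [13] for its use as a covering. All hyperplanes contain the same fraction of the points, which is below $1/q$. Two distinct hyperplanes share a fraction below $1/q^2$. Any $L$ points lie in at least $q+1$ hyperplanes.

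Identify the points with $V$ equal bins of $[-\frac12,\frac12)$. Let $\Pi_k$ project onto the orthogonal vectors $a(i/N)$ with $i/N$ in the bins of hyperplane $k$. The ranks differ by $O(1)$. Take equal mixing coefficients, zero means, and $C_k=q\Pi_k$. Then $W_k=\kappa\Pi_k$ with $\kappa=q/(q+\sigma^2)$. Up to terms that do not depend on $k$,
$$\log p_k=-\kappa\|\Pi_k^\perp y\|^2/\sigma^2+O(1)=-\kappa\|\Pi_k^\perp h\|^2/\sigma^2+O_P(\sqrt N).$$

Condition on a $\delta$ with no $u_\ell$ on a bin boundary. We have $|a(u)^{\mathrm H}a(u')|\le1/|\sin\pi(u-u')|$ and $\mathrm P(|b\xi|>t)\le b/t$. The expected energy of $h_\ell$ outside its own bin is therefore $O(1+bN)=O(N\Delta)$. If hyperplane $k$ contains all clusters, then $\|\Pi_k^\perp h\|^2=O_P(N\Delta)$. If it misses one, then $\operatorname{tr}(\Pi_k^\perp C_\delta)$ is of order $N$, and (6) shows that $\|\Pi_k^\perp h\|^2\ge N\Delta^{1/6}$ with probability tending to one.

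The exponent in (2) satisfies $\beta(N\Delta+\sqrt N)\to0$ and $\beta N\Delta^{1/6}\to\infty$. Hence $\omega$ converges in probability to the uniform distribution $\omega^*$ on the hyperplanes that contain all clusters. Put $\bar\Pi=\sum_k\omega_k^*\Pi_k$, which depends only on $\delta$. Since $\mathrm E\|y\|^4=O(N^2)$, replacing the estimator with $\kappa\bar\Pi y$ changes the normalized MSE by $o(1)$.

Dominated convergence gives $\mathrm E\|h-\bar\Pi h\|^2=o(N)$. The intersection properties give
$$\frac{\operatorname{tr}\bar\Pi^2}{N}\le\frac1{q(q+1)}+\frac1{q^2}+o(1).$$
The normalized MSE is thus at most $(1-\kappa)^2+2\sigma^2/q^2+o(1)\le(\sigma^4+2\sigma^2)/q^2+o(1)$.

#### 3.4.2. Lower bound

Suppose that weighted estimators have normalized MSE at most a fixed $\tau>0$ along a sequence with $\Delta\to0$. With $\bar W=\sum_k\omega_kW_k$,
$$\hat h-h=\bar Wn-\sum_k\omega_k(A_kh-v_k). \tag{15}$$

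First, project (15) onto the orthogonal complement of the vectors $A_kh-v_k$. This removes at most $K$ dimensions, chosen independently of $n$. Since $n^{\mathrm H}W_iW_kn=\sigma^2\operatorname{tr}(W_iW_k)+O_P(\sqrt N)$ for all $i$ and $k$,
$$\sigma^2\operatorname{tr}\bar W^2\le\|\hat h-h\|^2+o_P(N). \tag{16}$$

Second, project $h_\ell$ onto the orthogonal complement of $v_1,\dots,v_K$. By (10), this changes $h_\ell$ by $o_P(\sqrt N)$ in norm. Take the inner product of the projected vector with (15). The noise term is $O_P(\sqrt N)$, and the terms from other clusters are $o_P(N)$ by (10). Hence
$$\sqrt{\gamma_\ell}\sum_k\omega_kh_\ell^{\mathrm H}A_kh_\ell\le\|h_\ell\|\,\|\hat h-h\|+o_P(N). \tag{17}$$

Take $\varepsilon=1/8$ in Lemma 2, and note that $\mathrm P(\|\hat h-h\|^2>4\tau N)\le1/4$. Combine (16), (17), and $(\operatorname{tr}\bar W)^2\le N\operatorname{tr}\bar W^2$. Eventually, there is an event $\mathcal G'\subset\mathcal G$ of probability at least $1/2$ on which $\operatorname{tr}\bar W^2\lesssim\tau N$ and
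$$\sum_k\omega_k\Big[\frac{\operatorname{tr}W_k}N+\sum_\ell\frac{h_\ell^{\mathrm H}A_kh_\ell}{\|h_\ell\|^2}\Big]\le c_1\sqrt\tau,$$
with $c_1$ independent of $K$ and $\tau$. We may assume $2c_1\sqrt\tau\le1/2$, since otherwise $\tau\gtrsim1$.

Let $\mathcal K$ be the random set of indices whose bracket is at most $2c_1\sqrt\tau$. On $\mathcal G'$, it carries at least half of the weight. Put $x_k=r_k/N+\Delta$. If $k\in\mathcal K$, then $x_k\lesssim\sqrt\tau$ and $\|W_kh_\ell\|\ge\|h_\ell\|/2$ for all $\ell$. The $h_\ell$ are independent, so Markov's inequality and (10) give
$$\mathrm P(\mathcal G,\ k\in\mathcal K)\lesssim x_k^L.$$
Because $\operatorname{tr}(W_iW_k)\ge0$, we have $\sum_k\omega_k^2x_k\le\operatorname{tr}\bar W^2/N+\Delta\lesssim\tau$ on $\mathcal G'$. On this event, the Cauchy–Schwarz inequality gives
$$\frac14\le\Big(\sum_{k\in\mathcal K}\omega_k\Big)^2\lesssim\tau\sum_{k\in\mathcal K}\frac1{x_k}.$$
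Taking expectations over $\mathcal G'$, we get $1\lesssim\tau\sum_{k:\,x_k\lesssim\sqrt\tau}x_k^{L-1}\lesssim K\tau^{(L+1)/2}$. ∎

### 3.5. Proof of Theorem 3

Regard $\delta$ as a point of a bounded subset of $\mathbb R^d$, and put $Q_\delta=C_\delta+\sigma^2I$. The angular power density is $g(\theta;\delta)=\sum_\ell\gamma_\ell g_b(\theta-\theta_\ell)$, where $g_b$ is the density of $b\xi$ modulo $2\pi$. By orthogonality, the normalized MSE of any $\hat h$ exceeds $\mathcal E_{\rm gen}$ by $\mathrm E\|\hat h-W_\delta y\|^2/N$.

#### 3.5.1. Upper bound

We use the gridded estimator of [4]. Choose parameters $\delta_1,\dots,\delta_K$ such that $\min_k\|\delta-\delta_k\|\lesssim K^{-1/d}$ for all $\delta$. Take equal mixing coefficients, zero means, and $C_k=C_{\delta_k}$.

Since $g_b$ is Lipschitz and bounded away from zero, $Q_\delta\preceq(1+O(\|\delta-\delta'\|))Q_{\delta'}$ for all $\delta$ and $\delta'$. The eigenvalues $\lambda$ of $M_k=Q_\delta^{1/2}Q_{\delta_k}^{-1}Q_\delta^{1/2}$ thus satisfy $|\log\lambda|\lesssim\|\delta-\delta_k\|\lesssim1$.

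Condition on $\delta$ and write $y=Q_\delta^{1/2}z$. Then $\|\hat h_k-W_\delta y\|\le\sigma\|(I-M_k)z\|$, and $p_k\propto\mathrm e^{-x_k}$ with
$$x_k=z^{\mathrm H}(M_k-I)z-\log\det M_k,\qquad\mathrm Ex_k=\sum_\lambda(\lambda-1-\log\lambda)\lesssim N\|\delta-\delta_k\|^2.$$
Choose a constant $\alpha>0$ with $2\alpha(1+\sqrt\lambda)^2\le1$ for all these eigenvalues. Then
$$\mathrm E\exp\big(\alpha\|(I-M_k)z\|^2-x_k/2\big)=\prod_\lambda\frac{\sqrt\lambda}{(1+\lambda)/2-\alpha(\lambda-1)^2}\le1.$$
By (4) and (5), $\alpha\,\mathrm E\sum_kp_k\|(I-M_k)z\|^2\le\frac12\min_k\mathrm Ex_k+\frac32\log K$. Convexity now gives, for all $K$ and $N$,
$$\mathcal E_K-\mathcal E_{\rm gen}\lesssim K^{-2/d}+(\log K)/N. \tag{18}$$

#### 3.5.2. Lower bound

Choose a point $\delta_0$ in the support of $\delta$ with distinct angles and positive gains. We claim that, on a ball $\mathcal B$ around $\delta_0$ and for all large $N$,
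$$\|W_\delta-W_{\delta'}\|_F^2\gtrsim N\|\delta-\delta'\|^2. \tag{19}$$

The matrix $Q_\delta$ is Toeplitz with symbol $\sigma^2+2[g(\theta;\delta)+g(\pi-\theta;\delta)]/\cos\theta$ at $u=\frac12\sin\theta$. Let $J$ be the $(N-1)\times N$ matrix that adds neighboring entries. It multiplies the symbol by $1+\mathrm e^{\mathrm j\pi\sin\theta}$, whose modulus is at most $\pi\cos^2\theta$. Hence $\|JQ_\delta\|\lesssim1$. From $\sigma^2(C_\delta-C_{\delta'})=Q_\delta(W_\delta-W_{\delta'})Q_{\delta'}$, we get
$$\|J(C_\delta-C_{\delta'})J^{\mathrm H}\|_F\lesssim\|W_\delta-W_{\delta'}\|_F.$$
The $i$-th diagonal of $JC_\delta J^{\mathrm H}$ consists of $N-1-|i|$ copies of
$$t_i(\delta)=\int_{-\pi}^{\pi}|1+\mathrm e^{\mathrm j\pi\sin\theta}|^2\,\mathrm e^{\mathrm j\pi i\sin\theta}g(\theta;\delta)\,d\theta,$$
which is smooth in $\delta$ and independent of $N$.

Suppose that all $t_i$, $i\in\mathbb Z$, have zero derivative at $\delta_0$ in a direction $(\dot\theta,\dot\gamma)$. Let
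$$\dot g(\theta)=\sum_\ell\big[\dot\gamma_\ell\,g_b(\theta-\theta_\ell)-\gamma_\ell\dot\theta_\ell\,g_b'(\theta-\theta_\ell)\big].$$
Uniqueness of Fourier coefficients in the variable $u$ gives $\dot g(\theta)+\dot g(\pi-\theta)=0$ almost everywhere. Apply the operator $1-b^2\partial_\theta^2$, which maps $g_b$ to a Dirac mass. We obtain a vanishing combination of Dirac masses and their derivatives at the $2L$ distinct points $\theta_\ell$ and $\pi-\theta_\ell$. So the direction is zero. Consequently, finitely many $t_i$ have an injective Jacobian at $\delta_0$. They form a bi-Lipschitz map on a small ball, which proves (19).

Choose a subset of $\mathcal B$ with probability $\pi_0>0$ on which the density of $\delta$ is bounded. By (19), each set $\{\delta\in\mathcal B:\|W_k-W_\delta\|_F\le t\sqrt N\}$ has diameter $\lesssim t$. Together, these sets cover a part of the subset with probability $\lesssim Kt^d$. This is below $\pi_0/2$ if $t$ is a small multiple of $K^{-1/d}$. Now (8) with $\eta=1/2$ gives a constant $c_2>0$ such that
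$$\mathcal E_K-\mathcal E_{\rm gen}\ge c_2K^{-2/d}-18\sigma^2(\log K)/N.$$
Finally, (18) applied to $TK$ components gives $\mathcal E_{\rm opt}-\mathcal E_{\rm gen}\lesssim(TK)^{-2/d}+\log(TK)/N$. Choosing first $T$ and then $c_0$ large completes the proof. ∎

## 4. NUMERICAL EXAMPLES

The following values are computed from the theorems and not simulated.

For angles uniform in a $120^\circ$ sector, $s\approx0.866$, and Jensen's inequality gives $s_L\ge\exp(-\int f\log f)\approx0.850$. The two bounds of Theorem 1 then differ by less than 0.1 dB for every $L$.

The choice $m=L$ in (14) is the plain angular grid, with one component for each set of $L$ bins. Compared with large blocks, it loses the factor $L/(L!)^{1/L}$. This is 2.2 dB for three clusters and tends to 4.3 dB as $L$ grows.

The table lists the orders for the cluster numbers used in [1].

| | $L=1$ | $L=3$ |
|---|---|---|
| MSE, narrow clusters, Bayes' weights | $K^{-1}$ | $K^{-1/3}$ |
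| MSE, narrow clusters, best weights | $K^{-1}$ | $K^{-1/2}$ |
| Gap to the optimum, fixed spread | $K^{-2}$ | $K^{-2/5}$ |

These orders agree qualitatively with the contrast observed in [1], although they do not predict the values at $N=K=128$. For a fixed spread, (18) with $K=N^d$ also gives $\mathcal E_{\rm opt}-\mathcal E_{\rm gen}\lesssim(\log N)/N$. For fixed $K$ and a sufficiently large array, the distance to the genie curve is therefore almost entirely due to the limited number of components.

## 5. OUTLOOK

The exact constant in Theorem 1 remains open for nonuniform $f$, as do the constants in Theorems 2 and 3. Our upper bounds use designed mixtures, and we have not shown that expectation-maximization finds equally good ones. It would also be useful to know how much tempering gains for a fitted GMM and a moderate array, where $\beta$ could be tuned on validation data.

## REFERENCES

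[1] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically optimal approximation of the conditional mean channel estimator based on Gaussian mixture models," in *Proc. ICASSP*, 2022, arXiv:2111.11064.

[2] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically MSE-optimal estimator based on Gaussian mixture models," *IEEE Trans. Signal Process.*, 2022, arXiv:2112.12499.

[3] B. Fesl, M. Joham, S. Hu, M. Koller, N. Turan, and W. Utschick, "Channel estimation based on Gaussian mixture models with structured covariances," 2022, arXiv:2205.03634.

[4] D. Neumann, T. Wiese, and W. Utschick, "Learning the MMSE channel estimator," *IEEE Trans. Signal Process.*, 2018, arXiv:1707.05674.

[5] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," 2024, arXiv:2404.08913.

[6] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," 2026, arXiv:2610.21726.

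[7] E. I. George, "Minimax multiple shrinkage estimation," *Ann. Statist.*, vol. 14, 1986.

[8] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, 2012.

[10] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[12] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[13] D. M. Gordon, G. Kuperberg, and O. Patashnik, "New constructions for covering designs," *J. Combin. Des.*, vol. 3, 1995.
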